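# Read-Once Unitary Branching Programs under Product Distributions: Optimal Dimension Reduction and Proper Learning from Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A read-once unitary branching program multiplies one unitary matrix for each input symbol. An amplitude of the program is the real part of a matrix element of this product. We prove that, under any product distribution, every amplitude is within $L^2$ distance $\varepsilon$ of an amplitude of a read-once unitary program of dimension at most $100/\varepsilon^2$. This bound does not depend on the input length, the alphabet or the original dimension, and it is optimal up to a constant factor.

We then give a polynomial-time algorithm for learning such programs from queries, assuming that the reading order and the product distribution are known. For arbitrary bounded labels, it returns a read-once unitary program of dimension $O(1/\varepsilon^2)$ whose amplitude has $L^2$ error within $\varepsilon$ of the best achievable in any dimension. In the same setting, $k$-dimensional programs with gap $\delta$ can be learned to error $\varepsilon$ in time polynomial in the input length, the alphabet size, $k/\delta$ and $1/\varepsilon$. Finally, we show that exponential dimension can be necessary if the symbols are dependent or are read twice.

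## 1. Introduction

Branching programs over groups are a basic model of computation with little memory (Barrington, 1989). Díaz Andino, Kokkou, de Oliveira Oliveira and Vadiee (2021) proposed programs over the unitary group $U(k)$ as a hypothesis class for learning. They trained read-once programs of small dimension with a heuristic based on Riemannian gradient descent. They also proved that read-once programs with gap $\delta$ on $n$ symbols can be learned exactly from a teacher, through automata with $(n/\delta)^{O(k^2)}$ states.

Two questions underlie this proposal. How much is lost by restricting attention to small dimension? And can a nearly optimal unitary program be found efficiently, although the training problem is not convex? We answer both for amplitudes of read-once programs under product distributions.

Our first result is that dimension $100/\varepsilon^2$ suffices to reproduce any amplitude to within $\varepsilon$ in $L^2$ (Theorem 5). In quantum terms, take a circuit of any length, on any number of qubits, whose gates are drawn independently from finite sets. A transition amplitude of this circuit, as a function of the drawn gates, can be imitated gate by gate on $2\log_2(1/\varepsilon)+O(1)$ qubits, without measurements or resets. The dimension bound is tight up to a constant factor (Theorem 10). Neither independence nor the read-once condition can be dropped (Theorem 11).

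Our second result is a polynomial-time query algorithm that comes within $\varepsilon$ of the global optimum over all dimensions, and returns a unitary program of dimension $O(1/\varepsilon^2)$ (Theorem 9). The labels are arbitrary, and the loss can be any convex loss with bounded, Lipschitz derivative. The reading order and the distribution must be known, and time is counted in real arithmetic. For gapped programs we obtain a learner that is polynomial in the dimension, tolerates a small rate of noise, and outputs a unitary program whose dimension is independent of $n$ (Theorem 12). This learner is approximate and distribution-specific, so it does not subsume exact learning from a teacher.

The closest precedents for Theorem 5 are classical. Permutation and regular programs of unbounded width with one accepting vertex can be approximated by narrow programs, by deleting vertices of small probability (Hoza et al., 2021; Bogdanov et al., 2022). That argument relies on nonnegativity, whereas discarded parts of a unitary computation can interfere later. When all instructions commute, one can sample characters instead (Bruck & Smolensky, 1992). For general matrix products, the standard method truncates singular values at every position, and its error bound is a sum over positions (Verstraete & Cirac, 2006; Oseledets, 2011). For amplitudes it gives dimension $O(n/\varepsilon^2)$, and the resulting matrices are not unitary.

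We remove the dependence on $n$ with two lemmas. The first shows that the rank of the state can be reduced *without increasing* a bound on the accumulated error, if the truncation is chosen by a convex program. The second restores unitarity with one small auxiliary register that is reused at every step.

The learning algorithm combines Theorem 5 with older ideas. Its first stage is a spectral sweep of the kind used in tomography of matrix product states (Cramer et al., 2010), with an estimator in the style of Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Bakshi et al. (2024) analyzed such a sweep in the agnostic setting, given copies of a quantum state. Their output dimension grows with both $n$ and the dimension of the competitor. Cedillo Vayson de Pradenne & Cotler (2026) study proper agnostic learning of matrix product states, and Arunachalam & Dutt (2026) apply boosting to states of bounded extent. Our second stage adapts the Gram matrix description of quantum query algorithms (Barnum et al., 2003), and our third stage is the method of Frank & Wolfe (1956).

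## 2. Unitary Branching Programs

We write $[\![s]\!]=\{0,\dots,s-1\}$. We use $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. A *contraction* is a matrix of operator norm at most 1.

Except in Theorem 11, the input $W\in[\![s]\!]^n$ is drawn from a product distribution $\mu=\mu_1\times\dots\times\mu_n$. Symbols of probability zero can be ignored, and $\mu_{\min}$ denotes the least positive value of $\mu_i(\sigma)$. For real functions we set $\langle f,g\rangle=\mathbb E\,f(W)g(W)$ and $\|f\|_2=\langle f,f\rangle^{1/2}$.

**Programs.** We follow Díaz Andino et al. (2021), and number the input positions in the order in which they are read. A read-once unitary branching program $B$ of dimension $k$ has matrices $I_i[\sigma]\in U(k)$, and
$$value(B,W)=I_1[W_1]\cdots I_n[W_n].$$
A two-class program also has class matrices $X_0,X_1\in U(k)$. Let $\mathsf{MD}(U,X)=\sum_{j=1}^k|1-(Xe_j)^*Ue_j|^2$, and define the *score*
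$$\Delta_B(W)=\mathsf{MD}(value(B,W),X_0)-\mathsf{MD}(value(B,W),X_1).$$
The program assigns class 1 exactly when $\Delta_B(W)>0$. It is *$\delta$-gapped* if $|\Delta_B(W)|>\delta$ for all $W$. An *amplitude* of $B$ is a function
$$W\mapsto \mathrm{Re}\big(a^*\,value(B,W)\,b\big),\qquad |a|,|b|\le1 .$$

**Chains.** It is convenient to work over the reals. A *contractive chain* of dimension $d$ consists of vectors $u,v\in\mathbb R^d$ of length at most 1 and $d\times d$ contractions $K_i(\sigma)$. Its *states* are $u_0=u$ and $u_i=K_i(W_i)u_{i-1}$, and it computes the function $v^Tu_n$. The chain is *orthogonal* if every $K_i(\sigma)$ is an orthogonal matrix.

Let $\mathcal A_d$ be the set of functions computed by orthogonal chains of dimension at most $d$, and let $\mathcal A=\bigcup_d\mathcal A_d$. Taking $I_i[\sigma]=K_i(\sigma)^T$ shows that each member of $\mathcal A_d$ is an amplitude of a program of dimension at most $d$. Identifying $\mathbb C^k$ with $\mathbb R^{2k}$ shows that each amplitude of a $k$-dimensional program lies in $\mathcal A_{2k}$. Thus $\mathcal A$ is the set of all amplitudes.

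**Observation 1.**

1. *The set $\mathcal A$ is closed under negation, products and convex combinations. Dimensions add under convex combinations.*
2. *If $B$ has dimension $k$, then $\Delta_B/(8k)\in\mathcal A$.*
3. *For each $g\in\mathcal A_d$ there is a two-class program $B$ of dimension at most $d+2$ with $\Delta_B=4g$.*

*Proof.* For (1), negate $v$, take tensor products, or take direct sums. In a direct sum, scale both end vectors of each summand by the square root of its weight.

For (2), expand $|1-z|^2=1-2\,\mathrm{Re}\,z+(\mathrm{Re}\,z)^2+(\mathrm{Im}\,z)^2$ in each of the $2k$ terms of $\Delta_B$. Both $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$ are amplitudes. The constants cancel, and the other coefficients have total absolute value $8k$.

For (3), add two idle coordinates to make $u$ and $v$ unit vectors. Absorb changes of basis into the first and last instructions, so that $g$ is the top left entry of $value(B,W)$. With $X_1=\mathrm{Id}$ and $X_0=\mathrm{diag}(-1,1,\dots,1)$, the score is $(1+g)^2-(1-g)^2=4g$. ∎

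**Queries.** A query to $W$ returns an independent label $Y\in[-1,1]$ whose distribution depends only on $W$. We write $f(W)=\mathbb E[Y\mid W]$. Membership queries to an arbitrary fixed function are a special case.

**Running Time.** We count real arithmetic operations and treat eigendecompositions as exact. All polynomial bounds may also depend polynomially on $\log(1/\mu_{\min})$.

Convex programs are solved only approximately, by the ellipsoid method (Grötschel et al., 1988). Suppose that the feasible set has an efficient separation procedure, lies in a ball of radius $R$, and contains a known ball of radius $r$ in its affine hull. For the linear and convex quadratic objectives used here, the method finds a feasible point within $\zeta$ of the optimal value. Its time is polynomial in the dimension and in $\log(RV/(r\zeta))$, where $V\ge1$ bounds the objective.

## 3. Reducing the Dimension of a Unitary Branching Program

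The final state of a program may be spread over exponentially many directions, so it cannot be approximated in Euclidean norm within a small subspace. An amplitude, however, tests only one direction. For a random vector $z$ we therefore use the seminorm
$$\|z\|_w=\max_{|v|=1}\big(\mathbb E\,(v^Tz)^2\big)^{1/2}=\|\mathbb E\,zz^T\|^{1/2}.$$

**Observation 2.** *If $K$ is a random contraction, possibly rectangular, that is independent of $z$, then $\|Kz\|_w\le\|z\|_w$.*

*Proof.* Fix a unit vector $v$ and condition on $K$. Then $v^TKz=(K^Tv)^Tz$ and $|K^Tv|\le1$. ∎

### 3.1. Truncation Without Loss

In the next lemma, $a$ is the true state and $b$ is its current approximation. The bound $\eta$ is the same before and after the truncation.

**Lemma 3.** *Let $a,b$ be random vectors in $\mathbb R^m$ with $\mathbb E|a|^2\le1$, $\mathbb E|b|^2\le1$ and $\|a-b\|_w\le\eta$, where $\eta>0$. Among the contractions $D$ with $\|a-Db\|_w\le\eta$, the one of least Frobenius norm has rank at most $8/\eta^2$.*

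*Proof.* The feasible set is compact and convex, and it contains the identity. Let $D$ be its point of least Frobenius norm, and set
$$z=a-Db,\qquad Z=\mathbb E\,zz^T,\qquad C=\mathbb E\,bz^T .$$
Then $Z\preceq\eta^2\mathrm{Id}$ and $\mathrm{tr}\,Z\le4$. Hence $S=\ker(Z-\eta^2\mathrm{Id})$ has dimension at most $4/\eta^2$, and the subspace
$$F=D^TS+CS$$
has dimension at most $8/\eta^2$. It suffices to show that $D$ vanishes on $F^\perp$.

Suppose that $q\perp F$ is a unit vector with $Dq\ne0$. For $0<t\le1$, the matrix $D_t=D(\mathrm{Id}-tqq^T)$ is a contraction, and
$$\|D_t\|_F^2=\|D\|_F^2-(2t-t^2)|Dq|^2<\|D\|_F^2 .$$
We have $a-D_tb=z+t(q^Tb)Dq$. The second moment matrix of this vector is
$$Z_t=Z+t\big(Dqq^TC+C^Tqq^TD^T\big)+t^2\,\mathbb E[(q^Tb)^2]\,Dqq^TD^T .$$
For $y\in S$ we have $q^TCy=q^TD^Ty=0$, and therefore $Z_ty=\eta^2y$. Since $Z_t$ is symmetric, it also preserves $S^\perp$.

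All eigenvalues of $Z$ on $S^\perp$ are strictly below $\eta^2$. By continuity, the same holds for $Z_t$ when $t$ is small. Then $D_t$ is feasible, which contradicts the choice of $D$. ∎

This perturbation argument is in the spirit of rank bounds for semidefinite programs (Pataki, 1998). Here the rank is controlled by a trace rather than by a number of constraints.

### 3.2. Restoring Unitarity

Truncation produces contractions. A $d\times d$ contraction $K$ is a block of the orthogonal matrix
$$H(K)=\begin{pmatrix}K&(\mathrm{Id}-KK^T)^{1/2}\\(\mathrm{Id}-K^TK)^{1/2}&-K^T\end{pmatrix}$$
(Halmos, 1950). An exact simulation by these matrices uses $d$ fresh zero coordinates at every step. We use instead coordinates that have small second moment and are orthogonal, as random variables, to the current error. A register of bounded size always contains enough of them. The idea is reminiscent of algorithmic cooling (Schulman & Vazirani, 1999).

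**Lemma 4.** *Let $y_0,\dots,y_n$ be the states of a contractive chain of dimension $d$, let $\eta>0$, and let $N=2d+\lfloor\eta^{-2}\rfloor$. There is an orthogonal chain with states $(p_i,q_i)\in\mathbb R^d\oplus\mathbb R^N$ such that $\|p_i-y_i\|_w\le\eta$ for every $i$.*

*Proof.* Start from $(p_0,q_0)=(y_0,0)$. Suppose that the first $i-1$ instructions have been defined, and write $e=p_{i-1}-y_{i-1}$ and $q=q_{i-1}$.

Since $|q|\le1$, the matrix $\mathbb E\,qq^T$ has at most $\lfloor\eta^{-2}\rfloor$ eigenvalues above $\eta^2$. Let $F\subseteq\mathbb R^N$ be spanned by the corresponding eigenvectors and the $d$ columns of $\mathbb E\,qe^T$. Then $\dim F^\perp\ge d$. Choose an orthogonal $N\times N$ matrix $Q$ whose first $d$ rows lie in $F^\perp$, and let $c$ consist of the first $d$ coordinates of $Qq$. By construction and by induction,
$$\mathbb E\,cc^T\preceq\eta^2\mathrm{Id},\qquad \mathbb E\,ce^T=0,\qquad \mathbb E\,ee^T\preceq\eta^2\mathrm{Id}.$$
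Hence $\|(e,c)\|_w\le\eta$.

Let $K_i(\sigma)$ be the matrices of the given chain, and define the new instruction as
$$\big(H(K_i(\sigma))\oplus\mathrm{Id}_{N-d}\big)\,\big(\mathrm{Id}_d\oplus Q\big).$$
Writing $K=K_i(W_i)$, we obtain
$$p_i-y_i=\begin{pmatrix}K&(\mathrm{Id}-KK^T)^{1/2}\end{pmatrix}\begin{pmatrix}e\\c\end{pmatrix}.$$
The matrix on the right is a contraction that depends only on $W_i$, while $(e,c)$ depends only on earlier symbols. Observation 2 completes the induction. ∎

### 3.3. Combining the Two Steps

**Theorem 5.** *Let $\mu$ be a product distribution and let $0<\varepsilon\le1$. For every function $g$ computed by a contractive chain, and in particular for every $g\in\mathcal A$, there is $g'\in\mathcal A_{\lfloor100/\varepsilon^2\rfloor}$ with $\|g-g'\|_2\le\varepsilon$.*

*Given $\mu$ and a chain of dimension $m$ for $g$, an orthogonal chain with this accuracy and dimension at most $225/\varepsilon^2$ can be found in time $\mathrm{poly}(n,s,m,1/\varepsilon)$.*

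*Proof.* Let $\eta=\varepsilon/2$ and $d=\lfloor8/\eta^2\rfloor$. Let $u_i$ be the states of the given chain. We construct random vectors
$$w_0=u_0,\qquad w_i=D_iK_i(W_i)w_{i-1},$$
where each $D_i$ is a fixed contraction of rank at most $d$, such that $\|u_i-w_i\|_w\le\eta$.

Given $w_{i-1}$, put $a=u_i$ and $b=K_i(W_i)w_{i-1}$. Both have length at most 1, and Observation 2 gives $\|a-b\|_w\le\|u_{i-1}-w_{i-1}\|_w\le\eta$. Lemma 3 now supplies $D_i$.

Each $w_i$ lies in a fixed subspace of dimension at most $d$. Let $L_i$ be an $m\times d$ matrix whose columns are an orthonormal basis of this subspace, padded with zero columns. The vectors $y_i=L_i^Tw_i$ satisfy $w_i=L_iy_i$. They are the states of a contractive chain of dimension $d$, with matrices $L_i^TD_iK_i(\sigma)L_{i-1}$.

Apply Lemma 4 to this chain. The resulting orthogonal chain has dimension $3d+\lfloor\eta^{-2}\rfloor\le25/\eta^2$, and
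$$\|u_n-L_np_n\|_w\le\|u_n-w_n\|_w+\|L_n(y_n-p_n)\|_w\le2\eta .$$
Taking $(L_n^Tv,0)$ as its final vector proves the first claim.

For the algorithm, note that only second moments are needed. The vectors $(u_i,w_i)$ and $(y_i,p_i,q_i)$ evolve by known linear maps $\Lambda_i(W_i)$. Their second moment matrices therefore obey the recursion $\Sigma\mapsto\sum_\sigma\mu_i(\sigma)\Lambda_i(\sigma)\Sigma\Lambda_i(\sigma)^T$. This makes Lemma 4 effective, and it makes the problem in Lemma 3 an explicit convex program.

To solve that program approximately, set $\eta=\varepsilon/3$, $d=\lfloor8/\eta^2\rfloor$ and $\zeta=\eta/(2n)$. We maintain the weaker bound $\|u_i-w_i\|_w\le\eta+2i\zeta$. At step $i$, use Lemma 3 with the bound $\eta+(2i-1)\zeta$, so that its optimum $D$ has rank at most $d$. Every contraction within $\zeta$ of the identity is feasible. Hence the feasible set contains a ball of radius $\zeta/2$ around $(1-\zeta/2)\mathrm{Id}$.

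Compute a feasible $\hat D$ with $\|\hat D\|_F^2\le\|D\|_F^2+\zeta^2$. Since $D$ is the point of least norm in a convex set, $\|\hat D-D\|_F\le\zeta$. Keeping only the $d$ largest singular values of $\hat D$ thus changes it by at most $\zeta$ in operator norm. The resulting contraction $D_i$ maintains the bound. After Lemma 4, the error is at most $3\eta=\varepsilon$ and the dimension is at most $25/\eta^2=225/\varepsilon^2$. ∎

The new instructions do not depend on $v$. One small program therefore serves all final vectors.

## 4. Learning Unitary Branching Programs Using Semidefinite Programming

We first show how to maximize $\langle f,g\rangle$ over $g\in\mathcal A$. To do so, we replace $f$ by an explicit function that has nearly the same inner product with every amplitude, and then solve a semidefinite program. General losses reduce to this linear problem.

### 4.1. Summarizing the Labels

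A *frame* of size $r$ is a sequence of $r_i\times r_{i-1}$ matrices $A_i(\sigma)$, with $r_0=1$ and $r_i\le r$, such that
$$\sum_\sigma\mu_i(\sigma)A_i(\sigma)A_i(\sigma)^T=\mathrm{Id}.\tag{1}$$
Its feature vectors are $\Phi_0=1$ and $\Phi_i=A_i(W_i)\Phi_{i-1}$. By induction, $\mathbb E\,\Phi_i\Phi_i^T=\mathrm{Id}$.

**Lemma 6.** *Given $\mu$, queries, and $\tau,\rho\in(0,1)$, one can compute in time $\mathrm{poly}(n,s,1/\tau,1/\rho)$ a frame of size $r=\lceil2/\tau^2\rceil$ and a vector $c$ with the following property. With probability at least $1-\rho$, the function $h=c^T\Phi_n$ satisfies $|\langle f-h,g\rangle|\le(n+1)\tau$ for all $g\in\mathcal A$.*

*Proof.* Suppose that $\Phi_{i-1}$ has been built. Write $W=xy$, where $x$ has length $i$, and let
$$\Psi_i(x)=\mu_i(x_i)^{-1/2}\,e_{x_i}\otimes\Phi_{i-1}(x_1\dots x_{i-1}).$$
The coordinates of $\Psi_i$ are orthonormal functions. Define
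$$a_i(y)=\mathbb E_x\,\Psi_i(x)f(xy),\qquad \Gamma_i=\mathbb E_y\,a_i(y)a_i(y)^T .$$
Bessel's inequality gives $\mathrm{tr}\,\Gamma_i\le1$.

Draw $x,x',y$ independently, and let $Y,Y'$ be the answers to the queries $xy$ and $x'y$. The matrix $YY'\Psi_i(x)\Psi_i(x')^T$ has mean $\Gamma_i$ and expected squared Frobenius norm at most $(sr)^2$. Average polynomially many independent copies and symmetrize. By Chebyshev's inequality, the result $\hat\Gamma_i$ satisfies $\|\hat\Gamma_i-\Gamma_i\|\le\tau^2/4$, except with probability $\rho/(n+1)$.

Let the rows of $\Theta_i$ be the top $r_i=\min(r,sr_{i-1})$ orthonormal eigenvectors of $\hat\Gamma_i$, and set $\Phi_i=\Theta_i\Psi_i$. The corresponding matrices $A_i(\sigma)=\mu_i(\sigma)^{-1/2}\Theta_i(e_\sigma\otimes\mathrm{Id})$ satisfy (1). Every eigenvalue of $\Gamma_i$ after the $r$-th is at most $\tau^2/2$. So the discarded eigenvalues of $\hat\Gamma_i$ are at most $3\tau^2/4$, and
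$$t^T\Gamma_it\le\tau^2|t|^2\qquad\text{for all }t\in\ker\Theta_i.\tag{2}$$
After step $n$, compute an empirical mean $c$ with $|c-\mathbb E\,f\Phi_n|\le\tau$, again with failure probability $\rho/(n+1)$.

Let $\Pi_i$ be the orthogonal projection of $L^2(\mu)$ onto the functions of the form $\Phi_i(x)^Tb(y)$. Then $\Pi_0$ is the identity, and the range of $\Pi_{i-1}$ consists of the functions $\Psi_i(x)^Tb(y)$. Hence $\Pi_{i-1}-\Pi_i$ maps a product $\alpha(x)\beta(y)$ to $(t^T\Psi_i(x))\beta(y)$, for some $t\in\ker\Theta_i$ with $|t|\le\|\alpha\|_2$. By (2),
$$|\langle f,(\Pi_{i-1}-\Pi_i)(\alpha\beta)\rangle|=|\mathbb E_y\,\beta(y)\,t^Ta_i(y)|\le\tau\|\alpha\|_2\|\beta\|_2 .$$

Cutting a chain for $g\in\mathcal A$ after step $i$ gives $g(xy)=\sum_j\alpha_j(x)\beta_j(y)$, with $\sum_j\alpha_j^2\le1$ and $\sum_j\beta_j^2\le1$ pointwise. Thus $\sum_j\|\alpha_j\|_2\|\beta_j\|_2\le1$, whatever the dimension of the chain. Summing over $j$ and $i$ gives $|\langle f-\Pi_nf,g\rangle|\le n\tau$. Finally, $\|\Pi_nf-h\|_2\le\tau$ and $\|g\|_2\le1$. ∎

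### 4.2. Global Optimization

Given a frame, let $C_i$ be the row of blocks $\big(\mu_i(0)A_i(0),\dots,\mu_i(s-1)A_i(s-1)\big)$. Consider the following semidefinite program, in which $Z_i$ has $s\times s$ blocks of order $r_{i-1}$.

$$\begin{aligned}\text{maximize }\ &c^TG_nc\\ \text{subject to }\ &G_0=1,\qquad Z_i\succeq0,\qquad G_i=C_iZ_iC_i^T,\\&\text{every diagonal block of }Z_i\text{ equals }G_{i-1}.\end{aligned}\tag{3}$$

**Lemma 7.** *Let $h=c^T\Phi_n$ be given by a frame of size $r$, with $|c|\le2$, and let $0<\beta<1$. In time $\mathrm{poly}(n,s,r,1/\beta)$ one can find $g\in\mathcal A_{sr}$ with $\langle h,g\rangle\ge\sup_{g^*\in\mathcal A}\langle h,g^*\rangle-\beta$.*

*Proof.* By scaling and symmetry, the supremum may be restricted to chains with $|u|=1$. Take such an orthogonal chain, of any dimension, computing $g^*$. Let $M_i=\mathbb E\,\Phi_iu_i^T$, and let $N_i$ be the column of blocks $M_{i-1}K_i(\sigma)^T$, for $\sigma\in[\![s]\!]$. Independence of $W_i$ from the earlier symbols gives $M_i=C_iN_i$.

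Since each $K_i(\sigma)$ is orthogonal, the matrices $G_i=M_iM_i^T$ and $Z_i=N_iN_i^T$ are feasible for (3). Moreover,
$$\langle h,g^*\rangle=c^TM_nv\le(c^TG_nc)^{1/2},$$
with equality for a suitable unit vector $v$.

Conversely, take a feasible solution of (3). We build a chain of dimension $sr$, starting from any unit vector $u$. Suppose that $M_{i-1}M_{i-1}^T=G_{i-1}$. Factor $Z_i=N_iN_i^T$, where $N_i$ has $sr$ columns. Each block of $N_i$ has the same shape as $M_{i-1}$, and its rows have the same Gram matrix. It therefore equals $M_{i-1}K_i(\sigma)^T$ for an orthogonal matrix $K_i(\sigma)$, which can be found by linear algebra. With these instructions, $M_iM_i^T=G_i$. So every feasible solution yields $g\in\mathcal A_{sr}$ with $\langle h,g\rangle=(c^TG_nc)^{1/2}$.

It remains to solve (3) to additive accuracy $\beta^2$. By the converse and Bessel's inequality, every feasible solution has $\mathrm{tr}\,G_i\le1$ and $\mathrm{tr}\,Z_i\le s$. The choice $Z_i=\mathrm{Id}_s\otimes G_{i-1}$ is feasible, and (1) shows inductively that it has $G_i\succeq\mu_{\min}^i\mathrm{Id}$. In the variables $Z_1,\dots,Z_n$, the feasible set thus contains a ball of radius $\mu_{\min}^n$ in its affine hull. The ellipsoid method applies. ∎

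### 4.3. General Losses

A loss $\ell(t,y)$ on $[-1,1]^2$ is *admissible* if it is convex and differentiable in $t$, and its derivative $\ell'$ in $t$ is efficiently computable, bounded by 1 in absolute value, and 1-Lipschitz in $t$. Examples are $-ty$ and $(t-y)^2/4$. The *risk* of $g$ is $R(g)=\mathbb E\,\ell(g(W),Y)$. Algorithm 1 is the Frank–Wolfe method with approximate linear steps (see Jaggi, 2013).

> **Algorithm 1: Risk Minimization over All Dimensions**
>
> **Data:** The distribution $\mu$, queries, an admissible loss $\ell$, and $\alpha\in(0,1/2)$.
>
> **Result:** An orthogonal chain.
>
> 1. Set $g_0=0$ and $T=\lceil\alpha^{-1}\ln(1/\alpha)\rceil$.
> 2. For $t=0,\dots,T-1$:
>    - Apply Lemma 6 to the labels $-\ell'(g_t(W),Y)$, with $\tau=\alpha/(4(n+1))$ and $\rho=1/(10T)$, to obtain $h_t$.
>    - Apply Lemma 7 to $h_t$, with $\beta=\alpha/2$, to obtain $\tilde g_t$.
>    - Set $g_{t+1}=(1-\alpha)g_t+\alpha\tilde g_t$.
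> 3. Return $g_T$.

**Proposition 8.** *Algorithm 1 runs in time $\mathrm{poly}(n,s,1/\alpha)$. With probability at least $9/10$, it returns $g_T\in\mathcal A$ with $R(g_T)\le\inf_{\mathcal A}R+4\alpha$.*

*Proof.* By Observation 1, each $g_t$ has a chain of polynomial dimension. With probability at least $9/10$, all the estimates made in Lemma 6 are accurate. In that case $|c|\le1+\tau\le2$ in every round. The algorithm may stop if this inequality fails.

Let $f_t(W)$ be the mean of the modified label in round $t$. Lemmas 6 and 7 give $\langle f_t,\tilde g_t\rangle\ge\langle f_t,g^*\rangle-\alpha$ for every $g^*\in\mathcal A$. Convexity gives $\langle f_t,g^*-g_t\rangle\ge R(g_t)-R(g^*)$. Since $\ell'$ is 1-Lipschitz and $|\tilde g_t-g_t|\le2$,
$$R(g_{t+1})\le R(g_t)-\alpha\langle f_t,\tilde g_t-g_t\rangle+2\alpha^2 .$$
So $E_t=R(g_t)-\inf_{\mathcal A}R$ satisfies $E_{t+1}\le(1-\alpha)E_t+3\alpha^2$. Since $E_0\le1$, we obtain $E_T\le e^{-\alpha T}+3\alpha\le4\alpha$. ∎

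The dimension of $g_T$ grows with $n$. Theorem 5 removes this dependence.

**Theorem 9.** *Suppose that the reading order and the product distribution $\mu$ are known, and that queries return arbitrary labels in $[-1,1]$. Let $0<\varepsilon\le1$. Each of the following can be found in time $\mathrm{poly}(n,s,1/\varepsilon)$, with probability at least $9/10$, as an amplitude of a read-once unitary program of dimension at most $900/\varepsilon^2$.*

1. *For any given admissible loss, a function $g$ with $R(g)\le\inf_{g^*\in\mathcal A}R(g^*)+\varepsilon$.*
2. *A function $g$ with $\|f-g\|_2\le\inf_{g^*\in\mathcal A}\|f-g^*\|_2+\varepsilon$.*

*Proof.* For (1), run Algorithm 1 with $\alpha=\varepsilon/8$, and apply Theorem 5 to $g_T$ with accuracy $\varepsilon/2$. The claim follows from $|R(g)-R(g_T)|\le\|g-g_T\|_2$.

For (2), use the loss $(t-y)^2/4$, whose risk is $\|f-g\|_2^2/4$ plus a constant. With $\alpha=\varepsilon^2/64$ we get $\|f-g_T\|_2^2\le\inf_{\mathcal A}\|f-g^*\|_2^2+\varepsilon^2/4$. Take square roots and apply Theorem 5 with accuracy $\varepsilon/2$. ∎

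Parities belong to $\mathcal A_1$. Obtaining Theorem 9 from random examples alone would therefore solve the problem of learning parities with noise.

## 5. Lower Bounds on the Dimension

Both lower bounds use one construction. Let $n=2m$, write $W=xy$ with $x,y\in\{0,1\}^m$, and fix $\varphi:\{0,1\}^m\to\{-1,1\}$. Take a space with an orthonormal basis indexed by $\{0,1\}^m$, and let $u$ and $v$ both be the basis vector of $0^m$. A symbol 1 at position $i$ or $m+i$ flips bit $i$ of the index, and a symbol 0 does nothing. Compose instruction $m$ with the diagonal matrix of $\varphi$, applied after it. This orthogonal chain computes
$$g_\varphi(xy)=\begin{cases}\varphi(x)&\text{if }x=y,\\0&\text{otherwise.}\end{cases}$$

The next theorem shows that the dimension in Theorem 5 and Theorem 9(2) is optimal up to a constant factor.

**Theorem 10.** *For every $0<\varepsilon\le1/2$ there are $n$ and an amplitude $g$ on $\{0,1\}^n$ with the following property. If a $k$-dimensional read-once unitary program with the same order has an amplitude within $\varepsilon$ of $g$ in $L^2$ under the uniform distribution, then $k>1/(16\varepsilon^2)$.*

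*Proof.* Choose $N=2^m$ with $1/(4\varepsilon^2)<N\le1/(2\varepsilon^2)$, and take $g=g_\varphi$ with $\varphi\equiv1$. As a matrix indexed by $x$ and $y$, the function $g$ is the identity of order $N$. An amplitude $g'$ of dimension $k$ has rank at most $2k$. By the Eckart–Young theorem, $\|g-g'\|_2^2\ge(N-2k)/N^2$. If this is at most $\varepsilon^2\le1/(2N)$, then $k\ge N/4$. ∎

**Theorem 11.** *Let $n=2m$, and let $\mu$ be uniform on the strings $xx$ with $x\in\{0,1\}^m$. For some $g\in\mathcal A$, every read-once unitary program with the same order and an amplitude within $1/2$ of $g$ in $L^2(\mu)$ has dimension $\Omega\big(2^{n/4}/\sqrt{n\log n}\big)$.*

*Proof.* Suppose that dimension $k$ suffices for every $g_\varphi$, and let $d=2k$. A subset of the unit ball of a normed space of dimension at most $d^2$ contains a $\zeta$-net of size at most $(1+2/\zeta)^{d^2}$. Use such nets, with $\zeta=1/(4(n+2))$, for the $2n$ matrices and the two vectors of a chain. A telescoping sum shows that $\mathcal A_d$ is covered, within $1/4$ at every input, by $\exp(O(nk^2\log n))$ of its members.

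For each $\varphi$, some member $g_0$ of this cover has $\|g_\varphi-g_0\|_2\le3/4$. Since $\|g_\varphi\|_2=1$, it follows that $\mathbb E_x\,\varphi(x)g_0(xx)\ge1/4$. For fixed $g_0$, Hoeffding's inequality shows that at most a fraction $\exp(-2^m/32)$ of all $\varphi$ satisfy this. Hence $nk^2\log n=\Omega(2^m)$. ∎

A program run on $xx$ is a read-twice program run on the uniform string $x$. So Theorem 5 also fails for read-twice programs under the uniform distribution.

## 6. Gapped Read-Once Unitary Branching Programs

We now return to classification, and encode classes 0 and 1 by the labels $-1$ and $1$. The hypothesis of the next theorem holds whenever $B$ is $\delta$-gapped and the labels disagree with $B$ with probability at most $\nu$. The disagreements may be adversarial.

**Theorem 12.** *Suppose that the reading order and the product distribution $\mu$ are known. Suppose also that some read-once program $B$ of dimension $k$ satisfies $\Pr[Y\Delta_B(W)<\delta]\le\nu$, where $0<\delta\le8k$.*

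*Given queries, the ratio $k/\delta$ and $\varepsilon\in(0,1)$, one can find in time $\mathrm{poly}(n,s,k/\delta,1/\varepsilon)$ a read-once unitary program $B'$ of dimension $O(k^2/(\delta^2\varepsilon))$ such that, with probability at least $9/10$,*
$$\Pr\Big[Y\Delta_{B'}(W)\le\frac{\delta}{8k}\Big]\le\varepsilon+\frac{128k\nu}{\delta}.$$
*In particular, the right side bounds the classification error of $B'$.*

*Proof.* Let $\gamma=\delta/(8k)$. By Observation 1, the function $g^*=\Delta_B/(8k)$ lies in $\mathcal A$, and $\Pr[Yg^*<\gamma]\le\nu$. Use the admissible loss $\ell(t,y)=\kappa(\gamma-yt)$, where
$$\kappa(a)=\begin{cases}0&a\le0,\\a^2/2&0\le a\le\gamma,\\\gamma a-\gamma^2/2&a\ge\gamma.\end{cases}$$
This loss is at most $2\gamma$, so $R(g^*)\le2\gamma\nu$.

Algorithm 1 with $\alpha=\varepsilon\gamma^2/64$ gives $R(g_T)\le2\gamma\nu+\varepsilon\gamma^2/16$. The loss is at least $\gamma^2/8$ when $Yg_T\le\gamma/2$. Therefore
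$$\Pr[Yg_T\le\gamma/2]\le16\nu/\gamma+\varepsilon/2 .$$

Apply Theorem 5 to $g_T$ with accuracy $\gamma\sqrt{\varepsilon/32}$. The result $g$ has dimension $O(1/(\gamma^2\varepsilon))$, and Markov's inequality gives $\Pr[|g-g_T|\ge\gamma/4]\le\varepsilon/2$. Hence $\Pr[Yg\le\gamma/4]\le16\nu/\gamma+\varepsilon$. Observation 1 provides $B'$ with $\Delta_{B'}=4g$. ∎

The theorem guarantees a gap for $B'$ only outside the stated error event. The program need not be gapped on every string.

## 7. Conclusion

Under product distributions, the dimension needed to approximate amplitudes of read-once unitary programs is $\Theta(1/\varepsilon^2)$ in the worst case, regardless of the input length. When the order and the distribution are known, a program of this dimension that competes with programs of all dimensions can be learned from queries in polynomial time.

Three questions remain open. Our algorithm solves large semidefinite programs, and it would be useful to know whether the sliding window method of Díaz Andino et al. (2021), applied to an admissible loss, has a similar guarantee in dimension $\mathrm{poly}(1/\varepsilon)$. We also do not know whether Theorem 9 holds when the reading order is unknown. Finally, Theorems 5 and 11 treat independent symbols and perfectly correlated symbols, which leaves open the case of Markov chains.
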